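\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Optimal Johnson--Lindenstrauss Projections from Short Rational Seeds of Pisot $\beta$-Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One orbit of a Pisot $\beta$-transformation can supply all entries of a public $m\times d$ projection matrix. Dey and Cherkaoui showed that, for seeds outside a set of measure $\delta$, this matrix preserves the squared distances among $N$ points to a factor $1\pm\varepsilon$ with $m=O(d^2N^2/(\delta\varepsilon^2))$. Their logarithmic bound assumes a concentration inequality, and the seeds with finite orbits form a null set, which neither bound addresses. We prove the missing inequality and carry the guarantee over to rational seeds. For every Pisot number and a sampling gap of order $\log(1/\varepsilon)$, the same matrix needs only $m=(4+o(1))\varepsilon^{-2}\log(N^2/\delta)$ rows, and no distribution of matrices achieves a constant below $4$. The guarantee holds for a fraction $1-\delta$ of the seeds $a/q$, for almost every prime $q$ of a suitable length $O(\log(N/\delta)\log(md))$. The exceptional primes do not depend on the data. The entire matrix is therefore generated exactly from a state of polylogarithmic size. The main tool is a pointwise approximation of every iterate of the map by trigonometric polynomials whose number of terms does not grow with time.
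\end{abstract}

\begin{IEEEkeywords}
Johnson--Lindenstrauss, Pisot numbers, $\beta$-expansion, transfer operator, rational orbits, derandomization.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{P}{rivate} routing requires a proof that a hidden vector in $\R^d$ is closest to a permitted member of a public set of centroids $C=\{c_1,\dots,c_N\}$. The comparison is cheaper in a lower dimension $m$, provided that all parties hold exactly the same projection. Dey and Cherkaoui \cite{dey} proposed reading the projection off an orbit of $x\mapsto\beta x\bmod1$, with $\beta$ a Pisot number, so that only the seed has to be published.

Their main theorem leaves two costs high. One is the dimension. The unconditional bound is $m=O(d^2N^2/(\delta\varepsilon^2))$, which exceeds $d$, and the bound $O(\varepsilon^{-2}\log(N/\delta))$ rests on a Bernstein inequality that they leave open. The other is the seed. The theorem concerns a random real number, whereas a finite orbit requires a seed in the countable field $\Q(\beta)$. With sampling gap $g$, resolving a real seed finely enough to fix the matrix takes about $gmd\log_2\beta$ bits, comparable to listing the entries.

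The benchmarks come from unrestricted Johnson--Lindenstrauss (JL) maps \cite{jl}. Independent signs preserve a given length with probability $1-\delta$ using $(4+o(1))\varepsilon^{-2}\log(1/\delta)$ rows \cite{achlioptas}, and no distribution does better \cite{burr}. For maps adapted to the data, Jain \cite{jain} recently proved that $O(\varepsilon^{-2}\log(2+\varepsilon^2N))$ rows suffice, matching \cite{larsen,alon}. Chaotic sensing matrices appear in Yu \emph{et al.} \cite{yu}. The general concentration inequality for expanding maps \cite{collet}, applied directly to a projected squared norm, loses a factor $d$. Dimension-free bounds for quadratic forms are known under uniform mixing \cite{samson,adamczak}, but such results do not address rational orbits. Short seeds are known for other generators, based on bounded independence \cite{clarkson}, on Legendre symbols \cite{bandeira}, and on multistage constructions \cite{kmn,gkm}. The last of these use fewer bits than we do, and do not produce orbit matrices.

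We keep the matrix of \cite{dey} and make three contributions. First, we prove the open concentration inequality, with a variance constant at most $2+o(1)$ as the gap grows (Lemmas~\ref{lem:kurt} and~\ref{lem:bern}). Second, and mainly, we show that short rational seeds attain the optimal dimension of a random projection, including its leading constant (Theorem~\ref{thm:seed}). Third, we deduce from Jain's theorem that long seeds and a scale factor attain his bound as well (Proposition~\ref{prop:long}).

Several ideas are borrowed. The martingale decomposition is Gordin's \cite{gordin}. Reading $\beta$-digits from a torus goes back to arithmetic codings and tilings, see Sidorov \cite{sidorov} and Steiner \cite{steiner}, and a theorem of Barge \cite{barge} makes it available for every Pisot number. Sandwiching by polynomials is standard in pseudorandomness \cite{bazzi}, and discarding the primes that divide a short list of integers is the fingerprinting argument of Karp and Rabin \cite{karp}.

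\section{Construction}
Fix a Pisot number $\beta>1$ of degree $r$. Its other conjugates $\beta_2,\dots,\beta_r$ have modulus at most $\rho<1$, with $\rho=0$ if $r=1$. Let $Tx=\beta x-\lfloor\beta x\rfloor$ on $[0,1)$. The letters $K,c$ denote positive constants that depend only on $\beta$ and may change between occurrences. Logarithms are natural, and $N,d\ge2$.

The invariant Parry measure $\mu$ has density proportional to
\begin{equation}\label{eq:parry}
h=1+\sum_{n\ge1}\beta^{-n}\one_{[0,t_n)},\qquad t_n=T^n1,
\end{equation}
so it is comparable to Lebesgue measure \cite{parry}. Let $\bar\mu$ and $s_\mu^2$ be its mean and variance, and put $\psi(x)=(x-\bar\mu)/s_\mu$. For an integer gap $g\ge1$ and a seed $x$, the construction of \cite{dey} is
\[
z_p=\psi(T^{pg}x),\qquad A_{ij}=z_{(i-1)d+j},\qquad \Phi=A/\sqrt m .
\]
We write $M=md$ and $S(u)=\norm{\Phi u}_2^2$. The \emph{error} of $\Phi$ on $C$ is the maximum of $|S(u)-1|$ over the unit vectors $u=(c_i-c_j)/\norm{c_i-c_j}_2$.

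Expectations are over $x\sim\mu$. Let $P$ be the transfer operator relative to $\mu$, so that $\E[f\mid T^nx]=(P^nf)(T^nx)$, and let $\Pi f=\int f\,d\mu$. The norm $\norm f_\BV$, the supremum norm plus the total variation, is submultiplicative. Since $T$ is mixing \cite{rokhlin}, there is a spectral gap \cite{hofbauer}: for some $\theta\in(0,1)$,
\begin{equation}\label{eq:sg}
\norm{(P^n-\Pi)f}_\BV\le K\theta^n\norm f_\BV\qquad(n\ge0).
\end{equation}
We also use the following consequence of successive conditioning. If $f\ge0$, $P^nf\le y$, and the times $k_1<\dots<k_s$ are at least $n$ apart, then
\begin{equation}\label{eq:prod}
\E\prod_{i=1}^s f\circ T^{k_i}\le y^s .
\end{equation}

For a unit vector $u$ put $\sigma_u^2=\E S(u)$. Stationarity and $\sum_j|u_ju_{j+k}|\le1$ give the bias bound of \cite[Lemma~1]{dey},
\begin{equation}\label{eq:bias}
|\sigma_u^2-1|\le b(g):=2\sum_{k\ge1}|\E z_0z_k|\le K\theta^g .
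\end{equation}

A point $y\in[0,1)$ has a \emph{finite expansion} if $T^ny=0$ for some $n$. Such points are dense. Barge \cite{barge} proved that every Pisot number is weakly finitary, which gives:
\begin{itemize}
\item[(W)] For each $z\in\Z[1/\beta]\cap(0,1)$ there are arbitrarily small $y\ge0$ such that $y$ and $y+z$ have finite expansions.
\end{itemize}
Note that $\Z[\beta]\subset\Z[1/\beta]$, because $\beta$ is an algebraic integer.

\section{Theory}
The first two lemmas treat real seeds. The next four pass to rational seeds.

\begin{lemma}[Kurtosis is at most Gaussian]\label{lem:kurt}
For every Pisot number, $\kappa:=\int\psi^4\,d\mu\le3$.
\end{lemma}
\begin{proof}
The weights $\beta^{-n}$ in \eqref{eq:parry} with $t_n\ne0$ sum to at most $2.63$. Indeed, for the smallest Pisot number $1.3247\ldots$ we have $t_5=0$ and the sum is below $2.08$. Every other Pisot number exceeds $1.38027$ \cite{siegel}, and then $1/(\beta-1)<2.63$.

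Put $\gamma=4\bar\mu$. The function $h$ is nonincreasing, and $0=2\int(x-\bar\mu)h\,dx\ge(1-\bar\mu)^2-3.63\bar\mu^2$. Hence $1.376\le\gamma\le2$. Let $V=4x-\gamma$, which has mean zero, and
\[
H(t)=t^5-10t^3-t^2+15t .
\]
It suffices to show $\E H'(V)\le0$, since then $\E V^4\le6\E V^2-3\le3(\E V^2)^2$.

The zeros of $H'$ lie in $(-3,-2)$, $(-1,0)$, $(0.7,0.71)$ and $(2,3)$. The third is a local maximum of $H$ with value below $6.75$. Also $H(2)=-22$, both $H(2.5)$ and $H(2.624)$ are below $-23.7$, $H(-1.376)>-1.42$, and $H(-1.5)>0$. With $y=H(-\gamma)$ we thus have $H\le\max\{y,6.75\}$ on $[-\gamma,4-\gamma]$. Integrating \eqref{eq:parry} term by term gives
\[
4\int_0^1H'(V)h\,dx\le H(4-\gamma)-y+2.63\,(6.75-y)_+ .
\]
For $\gamma\le1.5$ the right side is at most $-23.7+1.42+2.63\cdot8.17<0$. For $\gamma\ge1.5$ it is at most $-22+2.63\cdot6.75<0$.
\end{proof}
This estimate is needed only for the leading constant. It prevents sparse vectors from fluctuating more than they would under a Gaussian matrix.

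\begin{lemma}[Concentration is dimension-free]\label{lem:bern}
Let $u$ be a unit vector and $X=m(S(u)-\sigma_u^2)$. Then $\Var S(u)\le(2+K\theta^g)/m$, and for $|\lambda|\le c$,
\[
\E e^{\lambda X}\le2\exp\big(m\lambda^2(1+K\theta^g+K|\lambda|)\big).
\]
\end{lemma}
\begin{proof}
Put $\vartheta=\theta^g$. Let $\E_p$ denote conditional expectation given $T^{pg}x$; these $\sigma$-fields decrease with $p$. We first study one row, $Y=\sum_{j\le d}u_jz_j$.

\emph{Tails.} By \eqref{eq:sg}, $|\E_pz_j|\le K\vartheta^{p-j}$ for $j\le p$. Write $Y=\E_{d+1}Y+\sum_{p=1}^dD_p$ with $D_p=\E_pY-\E_{p+1}Y$. Then $|\E_{d+1}Y|\le K$ and $|D_p|\le K\sum_{j\le p}|u_j|\vartheta^{p-j}$. Young's convolution inequality gives $\sum_p\norm{D_p}_\infty^2\le K$. The conditional Azuma inequality therefore yields
\begin{equation}\label{eq:subg}
\E_{d+1}e^{cY^2}\le K .
\end{equation}

\emph{Moments.} Let $s\in\{2,4\}$, $j_1\le\dots\le j_s\le d$, $j_{s+1}=d+1$ and $n_i=g(j_{i+1}-j_i)$. Then
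\[
\E_{d+1}[z_{j_1}\cdots z_{j_s}]=(P^{n_s}\psi\cdots P^{n_2}\psi P^{n_1}\psi)\circ T^{(d+1)g},
\]
where each operator acts on everything to its right. For each $n_i>0$, split $P^{n_i}$ into $\Pi$ and the remainder $P^{n_i}-\Pi$. In the expansion of $\E_{d+1}Y^s$, choosing $\Pi$ everywhere gives the moment for independent entries. This is $1$ for $s=2$, and $3+(\kappa-3)\sum_j u_j^4\le3$ for $s=4$.

There are boundedly many other patterns of zero gaps, projections and remainders. In each, the projections cut $j_1,\dots,j_{s+1}$ into blocks, and the term factors over the blocks. A block of diameter $k$ contributes a factor of $\BV$ norm at most $K\vartheta^k$. We sum over the positions in each block, with weights $\prod|u_{j_i}|$.
\begin{itemize}
\item The block containing the fixed index $d+1$ sums to at most $K$, because $|u_j|\le1$.
\item Any other block of size one contributes $\Pi\psi=0$.
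\item Any other block of size at least two sums to at most $K$, because $\sum_j|u_ju_{j+k}|\le1$.
\end{itemize}
Some block contains a remainder. Its diameter is at least $1$, so its sum is at most $K\vartheta$. Consequently
\begin{equation}\label{eq:mom}
\E_{d+1}Y^4\le3+K\vartheta,\qquad \E_{d+1}Y^2=\phi\circ T^{(d+1)g},
\end{equation}
where $\norm{\phi-1}_\BV\le K\vartheta$ and $\Pi\phi=\sigma_u^2$. By \eqref{eq:sg}, $|\E_{d+1+n}Y^2-\sigma_u^2|\le K\vartheta^{n+1}$ for $n\ge0$.

\emph{Summing the rows.} Let $Y_i=(Au)_i$ and $\E^{(i)}=\E_{(i-1)d+1}$. By stationarity, \eqref{eq:subg} and \eqref{eq:mom} hold for $Y_i$ under $\E^{(i+1)}$. Define
\begin{align*}
\chi_i&=\textstyle\sum_{l<i}\E^{(i)}[Y_l^2-\sigma_u^2],\\
\Delta_i&=Y_i^2-\sigma_u^2+\chi_i-\chi_{i+1}.
\end{align*}
Then $|\chi_i|\le K\vartheta$ and $X=\sum_{i\le m}\Delta_i+\chi_{m+1}$. Moreover $\E^{(i)}\Delta_i=\Delta_i$ and $\E^{(i+1)}\Delta_i=0$. Since $|\Delta_i-(Y_i^2-1)|\le K\vartheta$, we have $\E^{(i+1)}\Delta_i^2\le2+K\vartheta$ and $\E^{(i+1)}e^{c|\Delta_i|}\le K$. Orthogonality gives the variance bound. For $|\lambda|\le c$, Taylor's formula gives
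\[
\E^{(i+1)}e^{\lambda\Delta_i}\le1+\lambda^2(1+K\vartheta)+K|\lambda|^3 .
\]
Use $e^{\lambda\chi_{m+1}}\le2$ and apply this for $i=1,\dots,m$ in turn.
\end{proof}
This is the inequality left open in \cite{dey}, and it agrees with the variance constant near $2$ measured there.

Mixing gives no direct information about a seed $a/q$, whose randomness is spent after $O(\log q)$ steps. For these seeds we use arithmetic. Write $\xi^{(i)}$ for the conjugates of $\xi\in\Z[\beta]$, put $R=r+1+2\beta/(1-\rho)$, and define
\begin{align*}
\Lambda&=\{\xi\in\Z[\beta]:|\xi|<1,\ |\xi^{(i)}|\le R\ \ (2\le i\le r)\},\\
F(x)&=(x+\Lambda)\cap[0,1).
\end{align*}
The set $\Lambda$ contains $0$. It is finite, since it is a bounded part of a lattice in the Minkowski embedding. If $x+\xi\in F(x)$, then $T(x+\xi)-Tx=\beta\xi-k$ for an integer $k$ with $|k|\le\beta$. As $\rho R+\beta\le R$, it follows that
\begin{equation}\label{eq:fibre}
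TF(x)\subset F(Tx).
\end{equation}

\begin{lemma}[Algebraic translates merge]\label{lem:merge}
There are an interval $J$ of positive length and an integer $n_0$ such that $T^{n_0}F(x)$ is a single point for every $x\in J$.
\end{lemma}
\begin{proof}
The interval $[0,1)$ and the branches of $T$ are closed on the left and open on the right. So, given $x$ and $n$, all sufficiently small $t\ge0$ satisfy
\begin{equation}\label{eq:shift}
T^nF(x+t)=T^nF(x)+\beta^nt .
\end{equation}
Choose $x$ and $n$ to minimize the cardinality of $T^nF(x)$. A small shift of $x$ to the right preserves minimality, and so does an increase of $n$. Finite expansions are dense, so we may assume $T^nx=0$.

Suppose that $T^nF(x)$ contains some $z\ne0$. By \eqref{eq:fibre}, $z\in F(0)\subset\Z[\beta]$. Take a small $y$ from (W) and put $t=\beta^{-n}y$ in \eqref{eq:shift}. The resulting set contains $y$ and $y+z$, and some iterate of $T$ sends both to $0$. This contradicts minimality. The minimum is therefore $1$, and \eqref{eq:shift} supplies the interval.
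\end{proof}
This is a form of the known link between (W) and injectivity of arithmetic codings \cite{sidorov,barge}. We need a quantitative consequence that holds at every point, since the rationals are a null set.

\begin{lemma}[Iterates have sparse envelopes]\label{lem:env}
For each integer $L\ge1$ there is a union $B$ of at most $e^{KL}$ intervals, with $\mu(B)\le Ke^{-cL}$, that has the following property. For every $n\ge0$ there are real trigonometric polynomials $f_n^\pm$ of period $1$ such that, for all $x\in[0,1)$,
\begin{gather*}
f_n^-(x)\le T^nx\le f_n^+(x),\\
f_n^+(x)-f_n^-(x)\le Ke^{-L}+\one_B(T^{(n-L)_+}x).
\end{gather*}
Each has at most $e^{KL}$ frequencies, all of absolute value at most $e^{K(n+L)}$.
\end{lemma}
\begin{proof}
\emph{The set $B$.} Let $B_0$ consist of the $v$ with $T^jv\notin J$ for all $0\le j\le L-n_0$. By \eqref{eq:fibre} and Lemma~\ref{lem:merge}, $T^LF(v)$ is a single point when $v\notin B_0$. By \eqref{eq:sg}, some fixed $n_1$ satisfies $P^{n_1}(1-\one_J)\le1-\mu(J)/2$. Then \eqref{eq:prod} gives $\mu(B_0)\le Ke^{-cL}$.

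The map $T^L$ has at most $(\beta+1)^L$ branches, and the conditions $T^jv\in J$ cut each into at most $2L+3$ intervals. This partitions $[0,1)$ into at most $e^{K_1L}$ \emph{cells}, on each of which $T,\dots,T^L$ are affine and $\one_{B_0}$ is constant. Here $e^{K_1}\ge\beta$. Put $\zeta=e^{-(K_1+1)L}$. Let $B$ consist of $B_0$ and all points within $r\beta^r\zeta$ of an endpoint of a cell. It has the stated size.

\emph{A torus coordinate.} Put $k=(n-L)_+$ and write $\beta^k=\sum_{s=0}^{r-1}w_s\beta^s$, where $w\in\Z^r$ and $\norm w_\infty\le e^{Kk}$. Define $\tau(x)=xw\bmod\Z^r$, and give the torus the supremum distance. We claim that, for $x,x'\in[0,1)$ with $v:=T^kx\notin B$,
\begin{equation}\label{eq:local}
\dist(\tau(x),\tau(x'))\le\zeta\ \Longrightarrow\ |T^nx'-T^nx|\le Ke^{-L}.
\end{equation}
If $k=0$, then $x'$ is within $\zeta$ of $x$ modulo $1$. The two points lie in the same cell, and $n\le L$, so \eqref{eq:local} follows from $\beta^L\zeta\le e^{-L}$.

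If $k>0$, write $(x'-x)w=\nu+\eta$ with $\nu\in\Z^r$ and $\norm\eta_\infty\le\zeta$. Put $\alpha=\sum_s\nu_s\beta^s$ and $t=\sum_s\eta_s\beta^s$. Then $(x'-x)\beta^k=\alpha+t$ and $|t|\le r\beta^r\zeta$. For $i\ge2$,
\[
|\alpha^{(i)}|=\Big|(x'-x)\beta_i^k-\sum_s\eta_s\beta_i^s\Big|\le1+r .
\]
Next, $T^kx=\beta^kx-y$ and $T^kx'=\beta^kx'-y'$, where $y$ and $y'$ are polynomials in $\beta$ with integer coefficients in $[0,\beta]$. Their conjugates have modulus at most $\beta/(1-\rho)$. Thus
\[
T^kx'=v+t+\xi,\qquad \xi=\alpha+y-y',\qquad |\xi^{(i)}|\le R .
\]
The point $v+t$ lies in the cell of $v$, hence in $[0,1)\setminus B_0$. In particular $|\xi|<1$, so $T^kx'\in F(v+t)$. Therefore $T^nx'=T^L(v+t)=T^nx+\beta^Lt$, which proves \eqref{eq:local}.

\emph{Smoothing.} For $\varphi$ in the torus define
\begin{align*}
U^+(\varphi)&=\sup_{x'}\,[T^nx'-\dist(\varphi,\tau(x'))/\zeta],\\
U^-(\varphi)&=\inf_{x'}\,[T^nx'+\dist(\varphi,\tau(x'))/\zeta].
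\end{align*}
Both are $\zeta^{-1}$-Lipschitz. At $\varphi=\tau(x)$ they satisfy $0\le U^-\le T^nx\le U^+\le1$, and points at distance more than $\zeta$ affect neither extremum. So \eqref{eq:local} gives $U^+-U^-\le Ke^{-L}$ there whenever $T^kx\notin B$.

Convolution with the product Fej\'er kernel of degree $Q$ changes a $1$-Lipschitz function by at most $KQ^{-1/2}$. Apply it to $U^\pm$ with $Q=\lceil e^{2L}\zeta^{-2}\rceil$, add $\pm Ke^{-L}$, and compose with $\tau$. The resulting $f_n^\pm$ satisfy both inequalities. Their frequencies are among the integers $\langle\nu,w\rangle$ with $\nu\in\Z^r$ and $\norm\nu_\infty\le Q$.
\end{proof}
The number of frequencies is independent of $n$, although $T^n$ has exponentially many branches. We take $L$ only of order $\log M$. At the small probabilities of interest, some entries are then poorly approximated, and we must count them. Put
\[
G=\min\{g,\log M\},\qquad Z=\sum_{p=1}^M\one_B\circ T^{(pg-L)_+}.
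\]

\begin{lemma}[Few entries are poorly approximated]\label{lem:few}
If $L=\lceil K_2\log M\rceil$ for a large enough $K_2=K_2(\beta)\ge1$, then $\E e^{cGZ}\le2$.
\end{lemma}
\begin{proof}
We have $\norm{\one_B}_\BV\le e^{KL}$. By \eqref{eq:sg} there are $K_3$ and $c_1$, independent of $L$, such that $P^n\one_B\le Ke^{-c_1L}$ for $n\ge K_3L$. Put $s=\lceil(K_3+1)L/g\rceil$ and split $Z=Z_1+\dots+Z_s$ by the residue of $p$ modulo $s$. Within a class, the times differ by at least $sg-L\ge K_3L$. For $t=c_1L/2$, inequality \eqref{eq:prod} gives
\[
\E e^{tZ_i}\le(1+Ke^{-c_1L/2})^M\le2
\]
once $K_2$ is large. By convexity $\E e^{tZ/s}\le2$, and $t/s\ge c\min\{g,L\}\ge cG$.
\end{proof}

\begin{lemma}[Rational seeds inherit the moments]\label{lem:grid}
Let $\ell$ be an integer with $1\le\ell\le cm$. There is a set $\mathcal E$ of at most $gM^{K\ell}$ primes, depending only on $\beta,m,d,g,\ell$, with the following property. For every prime $q\notin\mathcal E$ and every unit vector $u$, the average of $|S(u)-\sigma_u^2|^{2\ell}$ over the seeds $a/q$, $0\le a<q$, is at most
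\begin{equation}\label{eq:grid}
K\Big[\frac{4\ell}{em}\Big(1+\frac K{\sqrt G}+K\sqrt{\frac\ell m}\Big)\Big]^\ell .
\end{equation}
The same bound holds for the average under $\mu$.
\end{lemma}
\begin{proof}
Let $X$ be as in Lemma~\ref{lem:bern}, and put $\lambda=\sqrt{\ell/m}$. That lemma and $|X|^{2\ell}\le(2\ell/(e\lambda))^{2\ell}e^{\lambda|X|}$ give
\begin{equation}\label{eq:real}
\E X^{2\ell}\le4\,(4\ell m/e)^\ell e^{K\ell(\theta^g+\lambda)} .
\end{equation}
Since $\theta^g\le K/\sqrt G$, this proves the claim for $\mu$. Under Lebesgue measure, \eqref{eq:real} holds with the prefactor $4$ replaced by $K$.

\emph{The exceptional primes.} Take $L$ from Lemma~\ref{lem:few}. Let $\tilde A$ be the matrix with $\psi(f_{pg}^-)$ in place of $z_p$, and put
\[
\tilde X=\norm{\tilde Au}_2^2-m\sigma_u^2,\qquad W=s_\mu^{-2}\sum_{p=1}^M(f_{pg}^+-f_{pg}^-)^2 .
\]
Let $\Omega$ consist of $0$ and all frequencies of the $f_{pg}^\pm$, $1\le p\le M$. It has at most $M^K$ elements, each of absolute value at most $e^{KgM}$. Because $\psi$ is affine, $\tilde X^{2\ell}$ and $W^{2\ell}$ are trigonometric polynomials, and their frequencies are sums of $4\ell$ elements of $\Omega$.

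Let $\mathcal E$ be the set of primes dividing a nonzero sum of this kind. It does not depend on $u$. Each such sum has at most $KgM$ prime factors, so $|\mathcal E|\le KgM|\Omega|^{4\ell}\le gM^{K\ell}$.

Fix a prime $q\notin\mathcal E$. Write $\norm\cdot$ for the $L^{2\ell}$ norm under Lebesgue measure, and $\norm\cdot_*$ for that under the uniform measure on the points $a/q$. The character $e^{2\pi ikx}$ averages to zero over these points unless $q$ divides $k$. Hence
\begin{equation}\label{eq:exact}
\norm{\tilde X}_*=\norm{\tilde X},\qquad \norm W_*=\norm W .
\end{equation}

\emph{Removing the approximation.} We have $W\le K(Me^{-2L}+Z)$ and $Me^{-2L}\le1/M\le1/G$. So Lemma~\ref{lem:few} gives $\norm W\le K\ell/G$. At every seed, $\norm{(A-\tilde A)u}_2^2\le\norm{A-\tilde A}_F^2\le W$, and therefore
\[
|X-\tilde X|\le2\sqrt{W\big(Km+\min\{|X|,|\tilde X|\}\big)}+W .
\]
By \eqref{eq:real}, $\norm X\le Km$. Cauchy--Schwarz under Lebesgue measure now gives
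\[
\norm{\tilde X}\le\norm X+K\sqrt{m\ell/G}\le Km .
\]
Apply the same pointwise inequality at the points $a/q$, this time bounding the minimum by $|\tilde X|$. By \eqref{eq:exact},
\[
\norm X_*\le\norm{\tilde X}+K\sqrt{m\ell/G}\le\norm X+K\sqrt{m\ell/G}.
\]
Insert \eqref{eq:real}, divide by $m$, and raise to the power $2\ell$.
\end{proof}

\begin{theorem}[Most short rational seeds are good]\label{thm:seed}
For every Pisot number $\beta$ there is a constant $K$ with the following property. Fix $\varepsilon,\delta\in(0,1)$ and $g\ge1$, and put $\omega=\min\{g,\log(2/\varepsilon)\}^{-1/2}$. Assume either
\begin{enumerate}
\item[(a)] $\ell=\lceil\log(KN^2/\delta)\rceil$ and $m\ge4(1+K\omega)\,\ell/\varepsilon^2$, or
\item[(b)] $\ell\ge1$ is any integer and $m\ge K\ell\,(N^2/\delta)^{1/\ell}/\varepsilon^2$.
\end{enumerate}
Then there is a set $\mathcal E$ of at most $g(md)^{K\ell}$ primes such that, for every prime $q\notin\mathcal E$ and every $N$-point set $C\subset\R^d$, at least $(1-\delta)q$ of the seeds $a/q$, $0\le a<q$, give error at most $\varepsilon+b(g)$ on $C$. The real seeds giving error at most $\varepsilon+b(g)$ have $\mu$-measure at least $1-\delta$.
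\end{theorem}
\begin{proof}
Note that $\varepsilon\le\omega$. In both cases, a large $K$ ensures $\ell\le cm$, so Lemma~\ref{lem:grid} applies. In both cases $m\ge\ell/\varepsilon^2$, so $\sqrt{\ell/m}\le\omega$. Also $M\ge2/\varepsilon$, so $G^{-1/2}\le\omega$. For either kind of seed, Markov's inequality and \eqref{eq:grid} give
\[
\Pr\big(|S(u)-\sigma_u^2|>\varepsilon\big)\le K_0\Big[\frac{4\ell(1+K_0\omega)}{em\varepsilon^2}\Big]^\ell
\]
with a fixed $K_0=K_0(\beta)$. In case (a), with $K\ge K_0$, this is at most $K_0e^{-\ell}\le\delta/N^2$. In case (b) it is at most $\delta/N^2$ for large $K$, because $\omega$ is bounded. A union bound over the pairs and \eqref{eq:bias} finish the proof.
\end{proof}
Under the gap condition $b(g)\le\varepsilon/2$ of \cite{dey}, part (a) applied with $\varepsilon/2$ gives error $\varepsilon$ with $m=O(\varepsilon^{-2}\log(N/\delta))$, with no further hypothesis. If $g\ge2\log(1/\varepsilon)/\log(1/\theta)$, then $b(g)=O(\varepsilon^2)$, and error $\varepsilon$ is reached with
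\[
m=(4+o(1))\,\varepsilon^{-2}\log(N^2/\delta)
\]
as $\varepsilon\to0$ and $N/\delta\to\infty$, uniformly in $d$. The constant $4$ cannot be lowered, already for $N=2$. By \cite[Theorem~1.2]{burr}, the least $m$ for which some distribution of matrices has that guarantee in every dimension $d$ is $(4+o(1))\varepsilon^{-2}\log(1/\delta)$ as $\varepsilon,\delta\to0$.

When $\varepsilon^2N=N^{o(1)}$, a map adapted to $C$ can have a dimension of smaller order. Orbit matrices cover this range too, if long seeds and a scale factor are allowed. Rescaling does not change the nearest centroid.

\begin{proposition}[Long seeds reach the data-dependent bound]\label{prop:long}
There is $K=K(\beta)$ with the following property. Let $0<\varepsilon<1/2$, $g\ge K\log(1/\varepsilon)$ and $m=\lceil K\varepsilon^{-2}\log(2+\varepsilon^2N)\rceil$. For every $N$-point set $C$ there is a seed in $\Q(\beta)$ for which a scalar multiple of $\Phi$ has error at most $\varepsilon$.
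\end{proposition}
\begin{proof}
If $N\ge\varepsilon^{-3}$, then $\log N\le3\log(\varepsilon^2N)$ and Theorem~\ref{thm:seed} applies. Otherwise translate so that $0\in C$, and let $\Theta$ be the orthogonal projection onto the span of $C$. Jain's theorem \cite[Theorem~1.1]{jain} embeds any $n$ points linearly in dimension $O(\varepsilon^{-2}\log(2+\varepsilon^2n))$ with distortion $1+\varepsilon$. Apply it, with $\varepsilon/8$, to $C$ together with an orthonormal basis of the span. We obtain an $m\times d$ matrix $\Gamma=\Gamma\Theta$ that preserves these distances to a factor $1\pm\varepsilon/8$. In particular $\norm\Gamma_F\le2\sqrt N$. Since $0.344\le\bar\mu\le0.5$ by the proof of Lemma~\ref{lem:kurt}, the targets $t_{ij}=\bar\mu+\Gamma_{ij}/(8\sqrt N)$ lie in $[0.09,0.75]$.

By \eqref{eq:sg} there is $\eta=O(\theta^g)$ such that every interval $I=[y,y+\eta)\subset[0,1)$ has $P^g\one_I>0$ almost everywhere. So $T^gI$ has full measure. It is a finite union of left-closed, right-open intervals, and hence equals $[0,1)$.

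Starting from $x_{M+1}=0$, we can therefore choose $x_M,\dots,x_1$ with $T^gx_p=x_{p+1}$ and $x_{(i-1)d+j}=t_{ij}+E_{ij}$, where $|E_{ij}|\le\eta$ and the sign of $E_{ij}$ is ours to prescribe. With $e_j$ the standard basis, choose it so that $E_{ij}\Theta e_j$ has nonpositive inner product with $\sum_{j'>j}E_{ij'}\Theta e_{j'}$. Each row of $E\Theta$ then has squared norm at most $\eta^2\sum_j\norm{\Theta e_j}_2^2\le\eta^2N$.

For the seed $\beta^{-g}x_1$ and any unit $u$ in the span,
\[
\norm{8\sqrt N s_\mu Au-\Gamma u}_2\le8\eta N\sqrt m\le\varepsilon/8
\]
when $K$ is large, because $N<\varepsilon^{-3}$. Distances are thus preserved to a factor $1\pm\varepsilon/4$, and their squares to $1\pm\varepsilon$.
\end{proof}
Whenever this dimension is below $\min\{d,N\}$, its order is optimal even among nonlinear maps \cite{larsen,alon}.

\section{Why Pisot: Exact Generation from a Short State}\label{sec:repro}
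The contraction of the conjugates gave the sparse envelopes. By the classical argument of Schmidt \cite{schmidt}, it also keeps the exact state small. For the seed $a/q$, the number $qT^n(a/q)$ belongs to $\Z[\beta]\cap[0,q)$, and its conjugates have modulus at most $q(1+\beta/(1-\rho))$. Its $r$ integer coordinates are therefore at most $Kq$ in absolute value, for every $n$. Finding the next digit requires the signs of boundedly many elements of $\Z[\beta]$ of this size. A nonzero one has field norm at least $1$ in absolute value, hence modulus at least $(Kq)^{1-r}$. So $O(\log q)$ bits of precision suffice, and the state fits in $r$ elements of any prime field of size above $Kq$.

Two restrictions are unavoidable. First, exceptional primes exist. If $\beta=2$ and $q=2^n-1$ is prime with $n<d$, then columns $1$ and $n+1$ of $A$ coincide for every $a$. Second, if $m<d$, any list of $N-1$ seeds fails on some $C$: take the origin and one nonzero kernel vector for each matrix. Thus $\Omega(\log N)$ bits are necessary. For constant $\delta$ and $g\le md$, the seed length below is within a factor $O(\log(md))$ of this.

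\subsubsection*{Finding the seed}
Apply Theorem~\ref{thm:seed}(a) with $\delta=1/4$, and put $Q=(4g(md)^{K\ell})^2$. There are at least $\sqrt Q$ primes up to $Q$, so at most a quarter of them are exceptional. A uniform prime $q\le Q$ and a uniform numerator $a$ therefore succeed with probability above $1/2$, and
\[
\log q=O(\log N\,\log(md)+\log g).
\]
The orbit of $1$ is finite \cite{schmidt}, so $\bar\mu$ and $s_\mu^2$ lie in $\Q(\beta)$. For rational centroids and a rational tolerance of at least $\varepsilon+b(g)$, a candidate can thus be checked exactly, in time polynomial in $m$, $g$ and the input size. Fewer than two trials are needed on average. A nonexceptional prime can be kept when the centroids change.

Part (b) gives a search with no randomness. For fixed $\ell$, try all numerators for the first $|\mathcal E|+1$ primes, stopping at the first success. This takes polynomial time and yields $m=O(\varepsilon^{-2}N^{2/\ell})$ with a seed of $O(\log(gmd))$ bits.

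\section{Comparison of Guarantees}
Table~\ref{tab:cmp} lists the bounds for the orbit matrix. The first two rows use the exact-arithmetic budget stated in \cite{dey}, which is linear in the number of steps. Already at $\ell=1$, Theorem~\ref{thm:seed}(b) removes the factor $d^2$ from the unconditional bound and makes the state logarithmic. Part (a) has the dimension of independent signs, and its seed length has the same order as that of bounded-independence sign matrices \cite{clarkson}.

\begin{table}[tb]
\caption{Orders of magnitude for error $\varepsilon$, constant $\delta$, and $g$ of order $\log(1/\varepsilon)$.}
\label{tab:cmp}
\centering\footnotesize\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Rows $m$ & State bits & Proviso\\
\midrule
\cite[Thm.~1(a)]{dey} & $\varepsilon^{-2}d^2N^2$ & $gmd$ & none\\
\cite[Thm.~1(b)]{dey} & $\varepsilon^{-2}\log N$ & $gmd$ & conditional\\
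Thm.~\ref{thm:seed}(a) & $\varepsilon^{-2}\log N$ & $\log N\log(md)$ & none\\
Thm.~\ref{thm:seed}(b) & $\ell\,\varepsilon^{-2}N^{2/\ell}$ & $\ell\log(md)$ & none\\
Prop.~\ref{prop:long} & $\varepsilon^{-2}\log(2+\varepsilon^2N)$ & $gmd$ & rescaled\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For every Pisot number, the orbit of a short fraction gives a JL projection with the optimal dimension of a random matrix, leading constant included. This settles the concentration question of \cite{dey} and establishes the guarantee for seeds whose orbits can be computed exactly in a small fixed state. We have not evaluated the constants $K(\beta)$, so the results do not certify a particular field size. It remains open whether primes of $O(\log(Nmd/\delta))$ bits suffice at the optimal dimension. That would make exhaustive search polynomial there as well.

\end{document}
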